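# The price of a neutral time scale in estimating a curve from misaligned data sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k\ge2$ noisy records of one curve, each distorted by an unknown time warp. The curve may be reported in the time scale of one record, or in a neutral time scale that treats all records alike. With $n$ observations per record and Hölder smoothness $\beta$, the first target can be estimated in the supremum norm at the rate $n^{-\beta/(2\beta+1)}$, up to a logarithmic factor. We prove that no neutral time scale, however it is defined, permits this rate, and we find the best exponent that a neutral time scale does permit. The exponent is $\beta^2/\{(\beta+1)(2\beta+1)\}$ for arbitrary warps, and also for warps with derivative close to one. It is $\beta/(2\beta+2)$ for analytic warps. The classical structural mean attains both exponents, and in the first case polynomially many records do not improve its exponent. The lower bounds combine a topological obstruction to averaging phases with a construction that hides a slip of one whole cycle in the noise.

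## 1 Introduction

Ice cores from different sites record the same climatic history, but each has its own dating errors. The records must therefore be registered before they are pooled. Available methods include landmark registration (Kneip and Gasser, 1992), dynamic time warping (Wang and Gasser, 1997), self-modelling (Gervini and Gasser, 2004) and elastic registration (Srivastava et al., 2011). Whichever method is used, one has to decide in which time scale to report the pooled curve.

Suppose the data follow the model
$$y_{ij}=m(g_i(t_{ij}))+\epsilon_{ij},\qquad j=1,\dots,n,\quad i=1,\dots,k, \tag{1}$$
where $g_1,\dots,g_k$ are increasing homeomorphisms of $[0,1]$. Only the functions $f_i=m\circ g_i$ are identifiable. One option is to treat the first record as a reference and report $f_1$. The usual preference is for a target that favours no record, such as the *structural mean*
$$S=m\circ\bar\gamma^{-1},\qquad \bar\gamma=\frac1k\sum_{i=1}^k g_i^{-1}. \tag{2}$$
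This places each feature of the curve at the average of its recorded dates.

Bhaumik and Sengupta (2017) argued for the reference scale. They showed that, for $k=2$, there need not be any time scale in which the warps $g_i$ average to the identity. They also stated that averaging the inverse warps has the same defect. That statement is not correct: the warps $\bar\gamma\circ g_i$ carry $S$ to $f_i$, and their inverses always average to the identity. Existence alone therefore cannot decide between the two kinds of time scale. What remains is the statistical question of whether neutrality costs any accuracy.

We show that it does, and determine the cost. The minimax error in the supremum norm is $n^{-a}$, up to logarithmic factors, with $a$ as follows.

| Time scale | Warps | Exponent $a$ | Value at $\beta=1$ |
|---|---|---|---|
| Reference (Stone, 1982) | any | $\beta/(2\beta+1)$ | $1/3$ |
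| Best neutral | analytic | $\beta/(2\beta+2)$ | $1/4$ |
| Best neutral | arbitrary, or with derivative near 1 | $\beta^2/\{(\beta+1)(2\beta+1)\}$ | $1/6$ |

The lower bounds cover every rule that is symmetric in the records and leaves identical records unchanged.

The mechanism is a cycle slip. Take a curve with about $1/h$ humps of height about $h^\beta$, in which successive heights differ by about $h^{\beta+1}$. Moving one record by a whole period changes that record by only $h^{\beta+1}$. It moves the structural mean by a fraction of a period, and so changes it by about $h^\beta$. We have to show that no other symmetric rule avoids this effect, and to find how large a discrepancy the noise can conceal.

Earlier theory does not encounter this difficulty. Dupuy, Loubes and Maza (2011) obtain asymptotic results for the structural mean of noise-free monotone curves. Chakraborty and Panaretos (2021) obtain identifiability and rates of convergence for a fixed template. Bigot and Gendre (2013) give minimax rates for shifted curves, but they measure loss modulo shifts and keep the first Fourier coefficient away from zero. Among negative results, Devilliers et al. (2016) prove the inconsistency of a particular template estimator, and Hundrieser, Eltzner and Huckemann (2024) give lower bounds for Fréchet means near distributions whose mean is not unique. We know of no earlier lower bound that applies to all symmetric definitions of the target.

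Several ingredients of our proofs are borrowed. The topological step adapts the proof that the circle has no continuous symmetric mean (Eckmann, 1954; Chichilnisky, 1980). Moment matching is used as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For analytic warps we use Denjoy's distortion argument, and tests between convex hypotheses in the manner of Juditsky and Nemirovski (2020).

## 2 Limitations of neutral time scales

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm on $[0,1]$. Fix $\beta,L>0$, and put $\ell=\lceil\beta\rceil-1$ and $\beta'=\min(\beta,1)$. Let $\Sigma$ be the class of functions whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and which satisfy
$$|f^{(\ell)}(s)-f^{(\ell)}(t)|\le L|s-t|^{\beta-\ell}.$$

Fix $0<\eta\le1/2$. We use three classes of warps.

- $\mathbb H$ consists of all increasing homeomorphisms of $[0,1]$.
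- $\mathbb D$ consists of the continuously differentiable $g\in\mathbb H$ with $|g'-1|\le\eta$.
- $\mathbb A$ consists of the $g\in\mathbb H$ that extend holomorphically to $\{z:\operatorname{dist}(z,[0,1])<1\}$, with $|g(z)-z|\le\eta$ there.

By Cauchy's estimates, $\mathbb A\subset\mathbb D\subset\mathbb H$. For one of these classes $\mathbb G$, a *parameter* is a pair $(m,\mathbf g)\in\Sigma\times\mathbb G^k$ such that every $f_i=m\circ g_i$ is in $\Sigma$.

A *time scale* is a rule $T$ that assigns to each parameter a target $T(m,\mathbf g)=m\circ\alpha$, where $\alpha\in\mathbb H$ may depend on the parameter in any way. We call it *neutral* if

**N1** $T(m,\mathbf g)$ is unchanged by permutations of $g_1,\dots,g_k$;

**N2** $T(m,g,\dots,g)=m\circ g$.

No continuity is assumed. The structural mean is neutral. So are the rules obtained by replacing $\bar\gamma$ in (2) with the pointwise median of the $g_i^{-1}$, or with their Fisher–Rao Karcher mean, any ties being broken symmetrically.

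The first theorem shows that any approximate alignment determines the structural mean approximately. It needs no landmarks and no regularity of the warps.

**Theorem 2.1.** *Let $(m,\mathbf g)$ be a parameter with $\mathbb G=\mathbb H$. Suppose $\tilde\gamma_1,\dots,\tilde\gamma_k\in\mathbb H$ average to the identity, and a function $\tilde\mu$ satisfies $\|f_i\circ\tilde\gamma_i-\tilde\mu\|\le\delta$ for all $i$. Then*
$$\|\tilde\mu-S\|\le C\big(\delta+\delta^{\beta/(\beta+1)}\big),$$
*where $C$ depends only on $\beta$ and $L$. If $m$ consists of at most $p$ monotone pieces, then also $\|\tilde\mu-S\|\le(4p+5)\delta$.*

Letting $\delta\to0$ shows that $S$ depends only on $f_1,\dots,f_k$, even when the warps are not identifiable. For analytic warps, closeness of the records in mean square is enough.

**Theorem 2.2.** *Let $m,\tilde m\in\Sigma$ and $\mathbf g,\tilde{\mathbf g}\in\mathbb A^k$. If $\|m\circ g_i-\tilde m\circ\tilde g_i\|_2\le\varepsilon\le1$ for all $i$, then*
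$$\|S(m,\mathbf g)-S(\tilde m,\tilde{\mathbf g})\|\le C\varepsilon^{\beta/(\beta+1)},$$
*where $C$ depends only on $\beta$ and $L$.*

The reference target $f_1$ is a Lipschitz function of the records. In contrast, no neutral time scale improves on the exponent $\beta/(\beta+1)$.

**Theorem 2.3.** *There are $c,\delta_0>0$, depending only on $\beta,L,\eta$, with the following property. For every $k\ge2$, every neutral $T$ and every $0<\delta<\delta_0$, there are parameters $(m,\mathbf g)$ and $(m,\tilde{\mathbf g})$ with warps in $\mathbb A$ such that*
$$\max_i\|m\circ g_i-m\circ\tilde g_i\|\le\delta,\qquad \|T(m,\mathbf g)-T(m,\tilde{\mathbf g})\|\ge c\,\delta^{\beta/(\beta+1)}.$$

## 3 Estimation of the structural mean

We first smooth each record. Divide $[0,1]$ into equal cells of width $b_n\asymp(\log n/n)^{1/(2\beta+1)}$. Let $K_n(x,t)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each cell. Let $\hat f_i$ interpolate linearly the values
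$$\frac1n\sum_{j=1}^n y_{ij}K_n(x,t_{ij}),\qquad x=0,\tfrac1n,\dots,1.$$

Next we register the smoothed records. Let $\hat\psi_1$ be the identity. For $i\ge2$, let $\hat\psi_i$ minimize $\|\hat f_i\circ\psi-\hat f_1\|$ over $\psi\in\mathbb H$ to within $1/n$. Taking the first such member of a countable dense subset of $\mathbb H$ makes the choice measurable. The estimator is
$$\hat S=\frac1k\sum_{i=1}^k\hat f_i\circ\hat\gamma_i,\qquad \hat\gamma_i=\hat\psi_i\circ\Big(\frac1k\sum_{r=1}^k\hat\psi_r\Big)^{-1}. \tag{3}$$

Section 4 shows that (3) has the best possible exponent over $\mathbb D$ and $\mathbb H$. Section 5 discusses its use. All proofs are in the Appendix.

## 4 Large sample results

### 4.1 Minimax rates

We make the following assumptions about model (1).

**A1** The $t_{ij}$ are uniform on $[0,1]$, the $\epsilon_{ij}$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

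**A2** The functions $m,f_1,\dots,f_k$ belong to $\Sigma$.

**A3** The warps belong to $\mathbb G$.

Define
$$R_n(T,\mathbb G)=\inf_{\hat T}\sup_{(m,\mathbf g)}E\|\hat T-T(m,\mathbf g)\|,\qquad \rho=\frac{\beta^2}{(\beta+1)(2\beta+1)}.$$
For fixed $k$ and the reference target $f_1$, this risk has order $(\log n/n)^{\beta/(2\beta+1)}$. The estimator $\hat f_1$ attains that order, and the submodel with identity warps is ordinary regression (Stone, 1982). The next theorem is our main result.

**Theorem 4.1.** *Assume A1–A3, fix $k\ge2$, and let $T$ be any neutral time scale, possibly depending on $n$. For all large $n$,*

*(a) $R_n(T,\mathbb A)\ge c\,n^{-\beta/(2\beta+2)}$;*

*(b) $R_n(T,\mathbb G)\ge n^{-\rho}(\log n)^{-\beta-6}$ for $\mathbb G=\mathbb D$ and for $\mathbb G=\mathbb H$.*

*Neither $c>0$ nor the threshold for $n$ depends on $T$. For each $n$, each bound holds even if $m$ is a suitable known function.*

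These bounds are attained, up to logarithmic factors, by the structural mean.

**Theorem 4.2.** *Assume A1–A3.*

*(a) Let $\mathbb G=\mathbb H$ and $2\le k\le n^K$, with $K$ fixed. Uniformly over the parameters,*
$$E\|\hat S-S\|\le C(\log n/n)^{\rho}.$$
*If $m$ has at most $p$ monotone pieces, then also $E\|\hat S-S\|\le Cp(\log n/n)^{\beta/(2\beta+1)}$.*

*(b) For fixed $k$, $R_n(S,\mathbb A)\le C(\log^2n/n)^{\beta/(2\beta+2)}$.*

Thus the structural mean is optimal among neutral time scales up to logarithmic factors, and it is polynomially harder to estimate than the reference target.

### 4.2 Effect of additional data sets

One might expect the loss to disappear when there are many records, or when the error is averaged over time. For the structural mean it does not.

**Theorem 4.3.** *Assume A1–A3 with $\mathbb G=\mathbb D$ or $\mathbb H$, and fix $K$. For all large $n$ and all $2\le k\le n^K$,*
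$$\inf_{\hat T}\sup_{(m,\mathbf g)}E\|\hat T-S\|_1\ge n^{-\rho}(\log n)^{-\beta-8}.$$

Together with Theorem 4.2(a), this shows that the minimax exponent for $S$ is $\rho$ in every $L^p$ norm, $1\le p\le\infty$, and for every polynomial number of records.

## 5 Some practical issues

The minimization in Section 3 is the computation of a Fréchet distance between polygonal curves, which takes polynomial time (Alt and Godau, 1995). It has no roughness penalty to be tuned.

The lower bounds concern the worst case. They do not say that the reference scale is better at every curve. By Theorem 4.2(a), the estimator (3) recovers the classical rate when the number of turning points is bounded, without being told that number. This is the situation of growth curves. The least favourable curves have many similar cycles, as long climatic records may have. For such data, an ambiguity of one cycle in the matching can spoil the neutral curve even though each record is well estimated in its own time scale.

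## 6 Concluding remarks

The preference of Bhaumik and Sengupta (2017) for a reference time scale has a minimax justification that does not depend on any particular constraint on the warps. Every neutral time scale loses a power of the sample size, and structural averaging loses the least.

We have not determined the exact powers of the logarithms. Nor have we found the exponent for warps of a given finite smoothness between $\mathbb D$ and $\mathbb A$; it lies between the two neutral exponents obtained here. For neutral rules other than $S$, our lower bounds are for the supremum norm only.

## Appendix: Proofs of theoretical results

The positive constants $c,C$ may change from line to line. We use two consequences of Taylor's theorem.

**(F1)** Suppose $f\in\Sigma$ is alternately at least $y+a$ and at most $y-a$ at $\ell+2$ increasing points of an interval of length $d$. Then $a\le Ld^\beta$. Otherwise a Taylor polynomial of $f-y$, of degree at most $\ell$, would change sign $\ell+1$ times.

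**(F2)** If $G$ has Hölder constant $M$ of order $b$ on $[0,1]$, then
$$\|G\|\le C\big\{\|G\|_2+\|G\|_2^{2b/(2b+1)}M^{1/(2b+1)}\big\}.$$
This follows on optimizing the bound $\|G\|\le C(d^{-1/2}\|G\|_2+Md^b)$ over $0<d\le1$.

**Proof of Theorem 2.1.** We may take $\delta>0$. The maps $\gamma_i=g_i^{-1}\circ\bar\gamma^{-1}$ average to the identity, and $f_i\circ\gamma_i=S$. Fix $x$. There are indices $a,b$ with $\gamma_a(x)\le\tilde\gamma_a(x)$ and $\gamma_b(x)\ge\tilde\gamma_b(x)$. Put
$$f=f_a,\quad s=\gamma_a(x),\quad t=\tilde\gamma_a(x),\quad \psi=\tilde\gamma_a\circ\tilde\gamma_b^{-1}\circ\gamma_b\circ\gamma_a^{-1}.$$
Both $f\circ\psi$ and $f=f_b\circ\gamma_b\circ\gamma_a^{-1}$ are within $\delta$ of $\tilde\mu\circ\tilde\gamma_b^{-1}\circ\gamma_b\circ\gamma_a^{-1}$. Hence
$$s\le t\le\psi(s),\qquad \|f\circ\psi-f\|\le2\delta,\qquad |\tilde\mu(x)-S(x)|\le\delta+|f(s)-f(t)|. \tag{4}$$

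Suppose $A=|f(s)-f(t)|>0$, and let $N=\lfloor A/(8\delta)\rfloor$. At the $2N+2$ ordered points
$$s\le t\le\psi(s)\le\psi(t)\le\dots\le\psi^N(s)\le\psi^N(t),$$
the function $f$ alternates about $\{f(s)+f(t)\}/2$ with margin at least $A/4$.

If $2N+2<\ell+2$, then $A\le C\delta$. Otherwise, splitting the points into consecutive groups of $\ell+2$ gives a group within an interval of length $C\delta/A$. By (F1), $A\le C(\delta/A)^\beta$. This proves the first bound.

If $m$ has at most $p$ monotone pieces, so has $f$. Then $2N+1\le p$, and $A\le4(p+1)\delta$. ∎

**Proof of Theorem 2.2.** The functions $f_i=m\circ g_i$ and $\tilde f_i=\tilde m\circ\tilde g_i$ belong to $\Sigma$ with a larger constant $L$. By (F2),
$$\delta:=\max_i\|f_i-\tilde f_i\|\le C\varepsilon^{2\beta/(2\beta+1)}\le C\varepsilon^{\beta/(\beta+1)}.$$
Apply (4) with $\tilde\mu=S(\tilde m,\tilde{\mathbf g})$ and its associated maps $\tilde\gamma_i$. Now $\psi=\tilde g_a^{-1}\circ\tilde g_b\circ g_b^{-1}\circ g_a$, so $\psi'$, $1/\psi'$ and $\psi''$ are bounded. Moreover,
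$$f\circ\psi-f=(f_a-\tilde f_a)\circ\psi+(\tilde f_b-f_b)\circ g_b^{-1}\circ g_a$$
has $L^2$ norm at most $C\varepsilon$.

We may suppose that $\psi(s)>s$. For $j\ge0$, let $I_j=[\psi^j(s),\psi^{j+1}(s)]$. Let $h_j$ be the length of $I_j$, and $A_j$ the oscillation of $f$ on it. Then $\sum h_j\le1$ and $A_j\to0$. It suffices to bound $A=\max_jA_j$. After discarding initial intervals, we may assume that $A=A_0$.

Since $h_{j+1}\le Ch_j$, applying (F1) to the first $\ell+2$ alternating points generated by the extreme points of $f$ in $I_j$ gives
$$A_j\le C_1(\delta+h_j^\beta).$$
We are finished if $A\le4C_1\delta$. Otherwise put $d=(A/4C_1)^{1/\beta}$, so that $A_j\le A/2$ whenever $h_j\le d$.

The function $\log(\psi^j)'$ varies over $I_0$ by at most $C\sum h_i\le C$. Hence $P_j(u)=\psi^j(s+uh_0)$ maps $[0,1]$ onto $I_j$ with derivative comparable to $h_j$. For $F_j=f\circ P_j$ we obtain
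$$\|F_{j+1}-F_j\|_2\le\varepsilon_jh_j^{-1/2},\qquad \sum_j\varepsilon_j^2\le C\varepsilon^2.$$

For $r\ge0$, let $N_r$ be the first $j$ with $h_j\le2^rd$, and put $G_r=F_{N_r}-F_{N_{r+1}}$. Since $h_j>2^rd$ for $j<N_r$, we have $\sum_{j<N_r}h_j^{-1}\le(2^rd)^{-2}$. By the Cauchy–Schwarz inequality,
$$\|G_r\|_2\le CAz2^{-r},\qquad z=\varepsilon/(Ad).$$

The Hölder constant of $G_r$ of order $\beta'$ is at most $CA2^{r\beta'}$. For $\beta\le1$ this follows from $d^\beta\asymp A$. For $\beta>1$, apply Markov's polynomial inequality to Taylor polynomials of $f$ on subintervals of $I_j$ of length $\min(h_j,d)$. This gives $|f'|\le CA/\min(h_j,d)$ on $I_j$, and so $|F_{N_r}'|\le CA2^r$.

Now (F2) yields
$$\|G_r\|\le CA\big\{z2^{-r}+z^{2\beta'/(2\beta'+1)}2^{-r\beta'/(2\beta'+1)}\big\}.$$
But $\sum_rG_r=F_{N_0}-F_0$ has norm at least $A/4$, because $F_0$ has oscillation $A$ and $F_{N_0}$ has oscillation at most $A/2$. Therefore $z\ge c$, that is, $A^{1+1/\beta}\le C\varepsilon$. ∎

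**Proof of Theorem 2.3.** We first introduce an integer invariant, which is also used for Theorem 4.1.

Let $m\ge0$ be continuous and vanish at $0$ and $1$. Call it a *train of height $H$* if the following hold.

- The set $\{m>0\}$ has finitely many components, called *humps*, labelled from left to right by consecutive integers.
- On each hump, $m$ rises strictly to a summit and then falls strictly.
- The heights of the humps increase up to hump $0$, which has height $H$, and then decrease.

Every *copy* $m\circ\alpha$, $\alpha\in\mathbb H$, is a train with the same labels and heights. For copies $u,v$ with $\|u-v\|\le H/5$, let $\nu(u,v)$ be the label of the hump of $v$ that contains the summit of hump $0$ of $u$.

Fix a train $m$ and write $T\mathbf g=T(m,\mathbf g)$. Call $\mathbf g$ and $\mathbf g'$ *linked* if $\|T\mathbf g-T\mathbf g'\|\le H/5$. A *chain* is a cyclic sequence $(\mathbf g_r)$ whose successive members are linked. Its *index* is the integer $\sum_r\nu(T\mathbf g_r,T\mathbf g_{r+1})$.

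Now let $b$ be a smooth function on $\mathbb R$ that vanishes off $(-\frac12,\frac12)$ and is strictly unimodal on that interval, with maximum $b(0)=1$. For an integer $J$ and $h=1/J$, put
$$m(t)=c_0h^\beta\sum_{|j|<J}(1-|j|h)\,b\Big(\frac{\operatorname{logit}t}{h}-j\Big),\qquad \phi_\tau(t)=\frac{te^\tau}{1-t+te^\tau}.$$
This is a train of height $H=c_0h^\beta$. The map $\phi_\tau$ adds $\tau$ to $\operatorname{logit}t$. If $c_0$ and $h$ are small, then $\phi_\tau\in\mathbb A$ and $m\circ\phi_\tau\in\Sigma$ for $0\le\tau\le h$. Also $\|m\circ\phi_h-m\|\le c_0h^{\beta+1}$.

Take the smallest $J$ with $c_0h^{\beta+1}\le\delta$. Consider the cyclic sequence $\xi_r=\phi_{rh/M}$, $r=0,\dots,M$. For large $M$, cyclically successive functions $m\circ\xi_r$ differ by at most $c_0h^{\beta+1}\le\min(\delta,H/5)$.

By N2, the chain $(\xi_r,\dots,\xi_r)_r$ has index $-1$. Indeed, the step from $\xi_M$ to $\xi_0$ contributes $-1$, and all other steps contribute $0$.

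Suppose the tuples $(\xi_{r_1},\dots,\xi_{r_k})$ were linked whenever their subscripts differed cyclically by at most one in each coordinate. By Lemma A.1(c) below, $-1$ would be a multiple of $k$. Hence some such pair is not linked. Its records differ by at most $\delta$, while its targets differ by more than $H/5\ge c\delta^{\beta/(\beta+1)}$. ∎

**Lemma A.1.** *Let $m$ be a train of height $H$, and let $T$ satisfy N1.*

*(a) If the copies $u,v,z$ are pairwise within $H/5$, then $\nu(u,z)=\nu(u,v)+\nu(v,z)$.*

*(b) Two chains $(\mathbf g_r)$ and $(\mathbf g_r')$ of the same length have the same index if $\mathbf g_r,\mathbf g_{r+1},\mathbf g'_r,\mathbf g'_{r+1}$ are pairwise linked for every $r$.*

*(c) Let $(\xi^i_r)_r$, $i=1,\dots,k$, be cyclic sequences of warps with the same length and the same first member $\xi_0$. Suppose the tuples $(\xi^1_{r_1},\dots,\xi^k_{r_k})$ are linked whenever their subscripts differ cyclically by at most one in each coordinate. Then the index of $(\xi_r^1,\dots,\xi_r^k)_r$ is the sum over $i$ of the indices of $(\xi^i_r,\xi_0,\dots,\xi_0)_r$.*

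**Proof.** Let $x<x'$ be the summits of two successive humps of $u$, both of height at least $4H/5$. Then $v\ge3H/5$ at $x$ and $x'$, and $v\le H/5$ somewhere between them. So $x$ and $x'$ lie in different humps of $v$.

Any hump of $v$ between these two would have height at least $3H/5$. Then $u$ would be at most $H/5$ at its ends and at least $2H/5$ at its summit. This is impossible, because $u$ first falls and then rises on $[x,x']$. It follows that, for every hump $j$ of $u$ of height at least $4H/5$, its summit lies in hump $j+\nu(u,v)$ of $v$.

Now let $x$ be the summit of hump $0$ of $u$, and let $j=\nu(u,v)$. Between $x$ and the summit of hump $j$ of $v$ we have $v\ge4H/5$, and hence $z>0$. These two points therefore lie in the same hump of $z$. By the preceding paragraph applied to $(v,z)$, its label is $j+\nu(v,z)$. This proves (a).

By (a), the sum of $\nu$ around any pairwise linked quadrilateral is zero. Summing over $r$ proves (b).

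For (c), extend the tuples periodically to $\mathbb Z^k$. The sum around each unit square is zero, so sums along lattice paths depend only on their endpoints. By (a), a diagonal step may be replaced by $k$ coordinate steps. We may therefore traverse one full period in each coordinate in turn. By N1, the moving coordinate may be put first. ∎

**Proof of Theorem 4.1.** For (a), apply Theorem 2.3 with $\delta=\sigma/\sqrt{kn}$. The two distributions of the data have Kullback–Leibler divergence at most $1/2$, and so total variation distance at most $1/2$. Le Cam's two-point bound gives the result.

For (b) it suffices to treat $\mathbb D$. A quantity is called *negligible* if it is $O(n^{-a})$ for every $a$.

*Step 1: a train with adjustable summits.* Let $\kappa>0$ be a small constant, and put
$$Q=\lceil\log n\rceil,\qquad s=\kappa/Q,\qquad \lambda=\kappa(s/\pi)^{\ell+2},$$
$$w=(n\log^3n)^{-1/(2\beta+1)},\qquad h=(\lambda w^\beta/\log^2n)^{1/(\beta+1)}.$$
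Then $h\to0$, $w/h\to0$, and
$$h^\beta\ge c\,n^{-\rho}(\log n)^{-\ell-11/2}. \tag{5}$$

Fix even functions $V$ and $W$ with the following properties.

- $V$ is smooth, with $V'>0$ on $(0,\infty)$. It equals $u^2$ for $|u|\le1$ and $|u|^\beta$ for $|u|\ge2$.
- $W$ is smooth away from $0$, with $W'<0$ on $(0,\frac12)$. It equals $1-|u|^\beta$ for $|u|\le\frac14$, equals $\exp\{-1/(\frac12-|u|)\}$ for $|u|$ slightly below $\frac12$, and vanishes for $|u|\ge\frac12$.

Define a smooth hump by the two compatible formulas
$$B(t)=h^\beta-w^\beta V(t/w)\quad(|t|\le h/4),\qquad B(t)=h^\beta W(t/h)\quad(|t|\ge2w).$$
A *perturbation* is a smooth function $e$, supported in $(-1,1)$, whose derivatives of orders $0,\dots,\ell+2$ are bounded by a fixed multiple of $\kappa$. Write
$$B_e=B+w^\beta e(\cdot/w),\qquad B[e]=h^\beta B_e/\max B_e.$$

Let $J=\lfloor1/(4h)\rfloor$ and $x_j=\frac12+jh$, and put
$$q=\frac{h^\beta+\lambda w^\beta}{h^\beta-\lambda w^\beta}=\frac{1+h\log^2n}{1-h\log^2n},\qquad m(t)=c_0\sum_{|j|\le J}q^{-|j|}B(t-x_j).$$
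This is a train of height $H=c_0h^\beta$, and $q^{-J}$ is negligible.

Fix a smooth function $0\le\zeta\le1$ that equals $1$ on $[\frac18,\frac78]$ and vanishes at $0$ and $1$. Take perturbations $\mathbf e=(e_j)$ and $0\le\tau\le h$. Let $g[\mathbf e,\tau]$ be the map $t\mapsto t+\tau\zeta(t)$, followed on each hump by the corresponding warp of Lemma A.2 below. Then
$$m\circ g[\mathbf e,\tau](t)=c_0\sum_{|j|\le J}q^{-|j|}B[e_j](t+\tau-x_j). \tag{6}$$
By that lemma, $g[\mathbf e,\tau]\in\mathbb D$ and (6) belongs to $\Sigma$, provided $\kappa$ and $c_0$ are small and $n$ is large.

*Step 2: hiding a slip.* Fix a smooth $\chi$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For $\theta\in\{-Qs,\dots,Qs\}\subset s\mathbb Z$, define the perturbation
$$e_\theta(u)=\chi(u)\{\lambda\cos(\pi u/s)+2\theta u-\theta^2\}.$$
Call $\theta$ even or odd according to the parity of $\theta/s$. The function $B_{e_\theta}$ is strictly concave on $[-w,w]$. For $|u|\le\frac12$,
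$$B_{e_\theta}(wu)=h^\beta+w^\beta\{\lambda\cos(\pi u/s)-(u-\theta)^2\}.$$
Its maximum is therefore at $u=\theta$. The maximum value is $h^\beta+\lambda w^\beta$ for even $\theta$, and $h^\beta-\lambda w^\beta$ for odd $\theta$.

A *configuration* is a list of pairs $\omega=(\theta_j^0,\theta_j^1)$ indexed by the *sites* $-J\le j<J$. We require $\theta^0_j$ to be odd and $\theta_j^1$ even when $j<0$, and the reverse when $j\ge0$. Define two warps.

- $G^0(\omega)=g[\mathbf e^0,0]$, where $e^0_j=e_{\theta^0_j}$ and $e^0_J=0$.
- $G^1(\omega)=g[\mathbf e^1,h]$, where $e^1_{j+1}=e_{\theta_j^1}$ and $e^1_{-J}=0$.

At site $j$, the record $m\circ G^0$ displays hump $j$, whereas $m\circ G^1$ displays hump $j+1$. The parities exactly compensate for the ratio of the two heights. Thus, for $a=0,1$ and $|t-x_j|\le h/2$,
$$m\circ G^a(\omega)(t)=c_j'\Big\{B(t-x_j)+w^\beta e_{\theta^a_j}\Big(\frac{t-x_j}{w}\Big)\Big\}, \tag{7}$$
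where $c_j'\le2c_0$ depends on neither $a$ nor $\omega$. The two records consequently agree outside the *windows* $[x_j-w,x_j+w]$, apart from two end humps of negligible height.

Give $\omega$ the law of Lemma A.3 below. A pair $(X,X')$ of random $k$-tuples of warps is called a *jump* if it has the following form. For $i$ in a fixed set $I$, the pair $(X_i,X_i')$ is $(G^0(\omega_i),G^1(\omega_i))$ or its reverse, with a nonrandom direction. The other coordinates of $X$ and $X'$ agree and are independent of $(\omega_i)_{i\in I}$. In addition, one of the following holds.

(i) The $\omega_i$ are independent copies of $\omega$.

(ii) The number $k$ is fixed, all directions agree, and the $\omega_i$ are copies of $\omega$ that share their pairs at a fixed set of sites. The pairs are otherwise independent.

Lemma A.3 shows that a jump cannot be detected, even from $R=\lceil\log^2n\rceil$ replicates of the data.

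*Step 3: consequences of a good estimator.* Suppose, for contradiction, that some estimator has risk at most $H/240$ at every parameter with this $m$. Its error then exceeds $H/60$ with probability at most $1/4$.

Call a change of tuple a *small move* if $\sum_i\|f_i-f_i'\|_2^2\le\sigma^2/(4n)$. The two distributions of the data are then within $1/4$ in total variation. Some outcome therefore puts the estimator within $H/60$ of both targets. Hence *a small move changes the target by at most $H/30$.*

Next apply the estimator to $R$ independent replicates. Select an estimate that is within $H/30$ of more than half of the $R$ estimates, if there is one. By Hoeffding's inequality, such an estimate exists and is within $H/20$ of the target, except with probability $e^{-R/8}$. By Lemma A.3, it follows that *a jump changes the target by at most $H/10$, except with negligible probability.*

Only polynomially many jumps are used below, so with probability tending to one this bound holds for all of them. Tuples joined by one such jump and at most three small moves are then linked.

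*Step 4: the index.* Fix a nonrandom configuration $\omega^*$. Define a cyclic sequence of warps $\xi_r(\omega)$, starting at $\xi_0=G^0(\omega^*)$, in four stages.

1. Replace the pairs of $\omega^*$ by those of $\omega$, one site at a time, to reach $G^0(\omega)$.
2. Pass to $G^1(\omega)$ in one step.
3. Restore the pairs one site at a time, to reach $G^1(\omega^*)$.
4. Shrink the perturbations linearly to zero, reduce $\tau$ from $h$ to $0$, and then increase the perturbations linearly to those of $G^0(\omega^*)$. Use $n^2$ equal steps for each of these three operations.

The length is $O(n^2)$ and does not depend on $\omega$. By (7), a step in stage 1 or 3 changes the record by $O(w^\beta)$ within one window. Its squared $L^2$ size is $O(w^{2\beta+1})=o(1/n)$. A step in stage 4 changes the record by $O(1/n)$ uniformly, since $\|m'\|\le C/w\le Cn$. As $k$ is fixed, simultaneous steps of these kinds form a small move.

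By N2, the chain $(\xi_r(\omega),\dots,\xi_r(\omega))_r$ has index $1$. Indeed, successive records differ by $o(H)$, stage 2 contributes $1$, and every other step contributes $0$.

Let $\omega_1,\dots,\omega_k$ be independent copies of $\omega$. For $-J\le j\le J$, let $\omega_i^j$ have the pairs of $\omega_i$ at sites below $j$, and the pairs of $\omega_1$ at the other sites. Put
$$\mathcal C_j=(\xi_r(\omega_1^j),\dots,\xi_r(\omega_k^j))_r.$$
Stage 2 of $\mathcal C_j$ is a jump of type (ii). Corresponding members of $\mathcal C_j$ and $\mathcal C_{j+1}$ have records that differ in one window only, so they are joined by a small move. By Lemma A.1(b), with probability tending to one, $\mathcal C_J$ has the same index as $\mathcal C_{-J}$. That index is $1$.

Now consider the tuples $(\xi_{r_1}(\omega_1),\dots,\xi_{r_k}(\omega_k))$. Any two whose subscripts differ cyclically by at most one in each coordinate are joined by at most one jump of type (i) and one small move. There are $O(n^{2k})$ such pairs.

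Let $D(\omega)$ be the index of $(\xi_r(\omega),\xi_0,\dots,\xi_0)_r$, with $D(\omega)=0$ if this is not a chain. Lemma A.1(c) gives
$$P\{D(\omega_1)+\dots+D(\omega_k)=1\}\to1.$$
Replacing $\omega_1$ by a further independent copy shows that two independent values of $D$ agree with probability tending to one. Hence $kD(\omega_1)=1$ with positive probability for large $n$. This is impossible, since $D$ is an integer and $k\ge2$.

Thus $R_n(T,\mathbb D)\ge H/240$ for all large $n$. None of the probability bounds depends on $T$, and (5) completes the proof. ∎

**Lemma A.2.** *Let $\kappa$ be small and $n$ large. For every perturbation $e$, the function $B[e]$ has Hölder norm of order $\beta$ at most $C$. Moreover, $B[e]=B\circ g$ for a continuously differentiable increasing bijection $g$ of $\mathbb R$ that is the identity off $(-h/2,h/2)$ and satisfies $|g'-1|\le C\kappa$.*

**Proof.** We have $|B^{(r)}(t)|\le C(w+|t|)^{\beta-r}$ for $1\le r\le\ell+1$. Since $-1<\beta-\ell-1\le0$, integration of the bound for $r=\ell+1$ controls the Hölder norm of $B$. The norm of $w^\beta e(\cdot/w)$ is bounded by scaling. The normalizing factor is
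$$a=h^\beta/\max B_e=1+O(\kappa(w/h)^\beta).$$
This proves the first assertion. The bound extends, with a larger constant, to sums of translates with disjoint humps and bounded coefficients.

Both $B$ and $B[e]$ are strictly unimodal, with the same support and height. Define $g$ by matching their values on the rising sides and on the falling sides.

For $|u|\le\frac12$ we have $h^\beta-B[e](wu)=aw^\beta F(u)$. Here $F''=2+O(\kappa)$, and $F(u_0)=F'(u_0)=0$ at some $u_0=O(\kappa)$. Therefore
$$g(wu)=w\operatorname{sgn}(u-u_0)\sqrt{aF(u)}.$$
So $g$ is continuously differentiable on $[-w/2,w/2]$, with $g'=1+O(\kappa)$.

For $w/2\le|t|<h/2$, the point $g(t)$ has the sign of $t$, and $|g(t)|\ge w/4$. In this range,
$$\frac{B(g(t))}{B(t)}=1+O(\kappa(w/h)^\beta),\qquad \frac{B[e]'(t)}{B'(t)}=1+O(\kappa).$$
The definitions of $V$ and $W$ give, on $w/4\le|t|<h/2$,
$$\Big|\frac{d\log|B'|}{d\log B}\Big|=\frac{|BB''|}{B'^2}\le C(h/w)^\beta.$$
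Hence $B'(g(t))/B'(t)=1+O(\kappa)$, and $g'(t)=B[e]'(t)/B'(g(t))=1+O(\kappa)$.

Near $\pm h/2$, in the coordinate $d=\frac12-|t|/h$, the map $g$ is $d\mapsto d/(1-d\log a)$. Its derivative tends to $1$ as $d\to0$. ∎

**Lemma A.3.** *There is a law for $\omega$, with independent pairs, that has the following property. For every jump $(X,X')$ with $k\le n^K$, one can construct samples $Y$ and $Y'$, with $nR$ observations per record, such that $Y$ follows (1) given $X$, $Y'$ follows (1) given $X'$, and $P(Y\ne Y')$ is negligible. The bound is uniform over jumps.*

**Proof.** Put mass $2^{1-2Q}\binom{2Q}{Q+r}$ at $\theta=rs$, for $|r|\le Q$. The restrictions to even and to odd $r$ are probability laws. Their moments agree up to order $2Q-1$, because a finite difference of order $2Q$ annihilates polynomials of smaller degree.

Fix a site $j$. For $a=0,1$, draw $\theta^a$ from the law of the required parity. Let $Z^a$ be a list of $n_0=\lfloor nw\log^{5/2}n\rfloor$ noisy observations of (7), taken at independent uniform times in the window.

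Condition on the times, subtract the common term in (7), and divide by $\sigma$. The responses become $v_\theta$ plus a standard normal vector, where
$$|v_\theta|^2\le Cn_0w^{2\beta}\le1.$$
Since $v_\theta$ is quadratic in $\theta$, its tensor moments of orders below $Q$ agree under the two laws. Let $p_0,p_1$ be the two mixture densities, and $\varphi$ the standard normal density. Expanding $\exp\langle v_\theta,v_{\theta'}\rangle$ gives
$$\Big(\int|p_0-p_1|\Big)^2\le\int\frac{(p_0-p_1)^2}{\varphi}=\sum_{r\ge Q}\frac{|E_0v_\theta^{\otimes r}-E_1v_\theta^{\otimes r}|^2}{r!}\le\frac8{Q!},$$
which is negligible.

Couple $Z^0$ and $Z^1$ maximally, and then draw each $\theta^a$ from its conditional law given $Z^a$. Doing this independently at all sites defines the law of $\omega$. Each pair now comes with two lists, which agree except with negligible probability.

Given a jump, draw common uniform observation times for the two samples. Whenever a time in a jumping record falls in a window, replace that observation by the next unused entry of the appropriate list. Records that share a pair share its lists. If a list is exhausted, generate further observations afresh. Couple all remaining responses maximally. Both samples then have the required conditional laws.

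The number of entries requested from a list is binomial, with mean $O(nRw)=o(n_0)$. Exhaustion therefore has negligible probability. Outside the windows, the two mean functions differ by a negligible amount, by (7). A union bound over the at most $2kJ$ pairs of lists and the $knR$ observations completes the proof. ∎

**Proof of Theorem 4.2.** (a) The projection estimator has bias $O(b_n^\beta)$. The kernel $K_n(x,\cdot)$ is bounded by $C/b_n$ and is supported on one cell. By Bernstein's inequality, the stochastic error at a grid point exceeds $z$ with probability at most $2\exp\{-cnb_nz^2/(1+z)\}$. Interpolation adds an error $O(n^{-\beta'})$. A union bound over the $k(n+1)$ values gives
$$E\Delta\le C(\log n/n)^{\beta/(2\beta+1)},\qquad \Delta=\max_i\|\hat f_i-f_i\|.$$

The choice $\psi=g_i^{-1}\circ g_1$ shows that $\|\hat f_i\circ\hat\psi_i-\hat f_1\|\le2\Delta+1/n$. Consequently,
$$\|f_i\circ\hat\gamma_i-\hat S\|\le5\Delta+2/n\qquad\text{for every } i.$$
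The $\hat\gamma_i$ average to the identity. Theorem 2.1 and Jensen's inequality now give both assertions.

(b) Truncating Taylor series at $1/2$ and discretizing their coefficients shows that $\mathbb A^k$ contains a net $\mathcal N$ of uniform mesh $n^{-1/\beta'}$ with $\log|\mathcal N|=O(\log^2n)$. Replacing $\mathbf g$ by a nearest $\mathbf g^*\in\mathcal N$ changes the records and $S$ by $O(1/n)$. All structural means have bounded Hölder constant of order $\beta'$. It therefore suffices to control the error on a grid of mesh $n^{-1/\beta'}$.

For $\mathbf g\in\mathcal N$, a grid point $x$ and an integer $a$, consider the set
$$\big\{(m\circ g_1,\dots,m\circ g_k):\ m\in\Sigma,\ \ a/n\le S(m,\mathbf g)(x)\le(a+1)/n\big\}.$$
It is compact and convex in $(L^2[0,1])^k$, because $S$ is linear in $m$. At most $\exp(C\log^2n)$ of these sets are nonempty.

Put $\varepsilon_n=C_2n^{-1/2}\log n$. For each pair of the sets at distance at least $\varepsilon_n$, let $v=(v_1,\dots,v_k)$ be the unit vector along a shortest segment joining them. The functional $\langle\cdot,v\rangle$ separates the two sets by at least $\varepsilon_n$, and $\|v_i\|\le2L/\varepsilon_n$.

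The statistic $\hat v=n^{-1}\sum_{i,j}y_{ij}v_i(t_{ij})$ has mean $\langle\mathbf f,v\rangle$, where $\mathbf f=(f_1,\dots,f_k)$. By Bernstein's inequality,
$$P\{|\hat v-\langle\mathbf f,v\rangle|>\varepsilon_n/4\}\le2\exp(-cn\varepsilon_n^2).$$
If $C_2$ is large, then with probability at least $1-1/n$ none of these events occurs.

Choose $\tilde{\mathbf g}\in\mathcal N$, and $\tilde m$ in a countable dense subset of $\Sigma$, whose records $\tilde{\mathbf f}$ satisfy $|\hat v-\langle\tilde{\mathbf f},v\rangle|\le\varepsilon_n/3$ for all $v$. Report $S(\tilde m,\tilde{\mathbf g})$, or zero if there is no such choice. On the event just described, the records $\mathbf f^*$ of $(m,\mathbf g^*)$ satisfy these inequalities strictly, so a choice exists.

At any grid point $x$, take the two sets that contain $\mathbf f^*$ and $\tilde{\mathbf f}$ and correspond to their warps and target values. Their distance is less than $\varepsilon_n$, since $|\langle\mathbf f^*-\tilde{\mathbf f},v\rangle|\le2\varepsilon_n/3$ for all $v$. Applying Theorem 2.2 to a closest pair of their members gives
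$$|S(\tilde m,\tilde{\mathbf g})(x)-S(m,\mathbf g^*)(x)|\le C\varepsilon_n^{\beta/(\beta+1)}+2/n.$$
The exceptional event contributes at most $2L/n$ to the risk. ∎

**Proof of Theorem 4.3.** Use the train constructed for Theorem 4.1(b), with independent configurations $\omega_i$. Let $X_i=G^0(\omega_i)$ for all $i$. Obtain $X'$ by replacing the first $\lfloor k/2\rfloor$ coordinates by $G^1(\omega_i)$. This is a jump of type (i). Put $\tau=\lfloor k/2\rfloor/k\in[\frac13,\frac12]$.

The warps of Lemma A.2 move points by $O(\kappa h)$. Hence, on $[\frac15,\frac45]$, the map $\bar\gamma$ is $y+O(\kappa h)$ for $X$, and $y-\tau h+O(\kappa h)$ for $X'$. For $0\le j\le J$ and $|x-x_j|\le\kappa h$, it follows that
$$S(m,X)(x)\ge Hq^{-j}\{1-(C\kappa)^\beta\},\qquad S(m,X')(x)\le Hq^{-j}(1-4^{-\beta}).$$
The second inequality holds because the argument of $m$ lies between $x_j$ and $x_{j+1}$, at distance at least $h/4$ from both. If $\kappa$ is small, then for every choice of the configurations,
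$$\|S(m,X)-S(m,X')\|_1\ge cHh\sum_{j=0}^Jq^{-j}\ge cH/\log^2n.$$

By Lemma A.3, the two samples can be made equal with probability tending to one. The two average risks of any estimator therefore sum to at least $cH/\log^2n$. The result follows from (5). ∎
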